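\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{\textbf{\Large \sc On Universal Consistency of Corrected Density Estimators Based on Non-Integrable Kernels}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\small
The sinc kernel and several related higher order kernels are not integrable. The resulting density estimators are usually repaired by the correction of Glad, Hjort and Ushakov, which does not increase the integrated square error for any sample. Under the usual conditions for consistency in mean integrated square error (MISE), we study whether a repaired estimator converges in $L^1$ for every density. For a fixed kernel, the standard correction achieves this if and only if the kernel is integrable. On the real line, we construct another correction with the same square error guarantee, which is strongly consistent for every density when the Fourier transforms of the kernels have uniformly bounded variation. In higher dimensions, we use Besicovitch sets to show that no such correction exists for the spherical sinc kernel, even if the guarantee is relaxed by a constant factor. Consequently, a kernel estimator with asymptotically minimal MISE at the standard normal density can have a universally consistent correction if and only if the dimension is one.
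\end{abstract}

\section{Introduction}

Suppose that $X_1,\ldots,X_n$ are independent observations from a density $f$ on $\R^d$. The kernel density estimator based on a real, even and square integrable function $K_n$ is
\begin{equation}\label{est}
f_n(x)=\frac1n\sum_{i=1}^n K_n(x-X_i).
\end{equation}
We speak of a {\it fixed kernel} $K$ when $K_n(u)=h_n^{-d}K(u/h_n)$ with $h_n\to0$ and $nh_n^d\to\infty$. The general form \eqref{est} also lets the order of the kernel grow with $n$. Let $G_n(t)=\int K_n(u)e^{-2\pi i t\cdot u}du$ and $\phi$ be the Fourier transforms of $K_n$ and $f$. If $f\in L^2$, then the mean integrated square error (MISE) of $f_n$ is
\begin{equation}\label{mise}
E\|f_n-f\|_2^2=\int (1-G_n)^2|\phi|^2+\frac1n\int G_n^2\,(1-|\phi|^2).
\end{equation}
Here and below, $\|\cdot\|_q$ is the norm of $L^q(\R^d)$, $|A|$ and $I_A$ are the Lebesgue measure and the indicator of a set $A$, and $g_\pm=\max(\pm g,0)$.

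\citet{WL} minimized \eqref{mise} over $G_n$. For very smooth densities such as the normal, the minimizer is close to an indicator function. This leads to the {\it sinc kernel} $\sin(\pi u)/(\pi u)$, studied by \citet{Davis} and \citet{GHU26}. The higher order kernels of \citet{HM}, and those obtained by twicing the Gaussian kernel (see \citet{Abdous}), approach the same shape as their order grows. \citet{DDS} viewed higher order kernels as covariance functions, and obtained explicit kernels of every even order by truncating Shannon's series.

The sinc and truncated sinc estimators take negative values and are, in general, not integrable. The accepted remedy, also adopted by \citet{DDS}, is the {\it standard correction}
\begin{equation}\label{std}
\tilde f_n=(f_n-\xi)_+,\qquad \mbox{where }\xi\ge0\mbox{ is determined by }\int\tilde f_n=1,
\end{equation}
of \citet{GHU03} (see also \citet{Gajek}). Its justification is that it has property (a) below.

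\medskip
{\bf Definition 1.} An estimator $\hat f_n$ whose values are densities is said to be
\begin{enumerate}[(a)]
\item a {\it correction} of $f_n$, if $\|\hat f_n-g\|_2\le\|f_n-g\|_2$ for every sample and every density $g\in L^2$;
\item {\it universally consistent}, if $E\|\hat f_n-f\|_1\to0$ for every density $f$.
\end{enumerate}

Property (b) is the basic guarantee of the classical kernel estimator. It holds for every fixed kernel which is integrable and integrates to one \citep{Dev83}. Less is known about non-integrable kernels. The partial sums of a Fourier series converge in measure for $f\in L^1$ and in mean for $f\in L\log L$, but not in mean for all $f\in L^1$ \citep{Zygmund}. Accordingly, the uncorrected trigonometric series estimator is not universally consistent \citep[Chapter 12]{DG}. In higher dimensions, spherical partial sums are unbounded on $L^q$ for $q\ne2$ \citep{Fefferman}. These results concern linear operators. A correction is nonlinear and has $L^1$ norm one, and we are not aware of an earlier study of its consistency outside $L^2$.

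In this article, we investigate when (a) and (b) can hold together. In Section \ref{sec_std}, we show that the standard correction is not universally consistent for any non-integrable fixed kernel. For sinc-type kernels on the line, it works under a finite entropy condition, which is nearly sharp. In Section \ref{sec_new}, we construct a universally consistent correction on the line for kernels whose Fourier transforms have uniformly bounded variation. In Section \ref{sec_high}, we show that no correction of the spherical sinc estimator is universally consistent when $d\ge2$. In Section \ref{sec_eff}, we apply these results to kernels with asymptotically minimal MISE. The proofs are collected in the Appendix.

\section{Inconsistency of the Standard Correction}\label{sec_std}

Unless stated otherwise, the kernels are non-random and satisfy the following condition.
\begin{enumerate}
\item[(A)] Each $G_n$ is continuous at $0$ with $G_n(0)=1$. Further, $\sup_n\|G_n\|_\infty<\infty$, $G_n\to1$ almost everywhere, and $\|K_n\|_2^2=o(n)$.
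\end{enumerate}
A fixed kernel satisfies (A) when its Fourier transform $G$ is bounded and continuous at $0$, with $G(0)=1$. Condition (A) implies $\int(f_n)_+\ge1$ (see the Appendix), so \eqref{std} is well defined. It also makes \eqref{mise} tend to zero. By Scheff\'e's lemma, every correction is therefore $L^1$ consistent at every density in $L^2$.

We say that $K$ is a {\it limiting shape} of $(K_n)$ if $h_n^dK_n(h_n\,\cdot)\to K$ in $L^2$ for some $h_n\to0$. A fixed kernel is its own limiting shape.

\medskip\noindent
{\bf Theorem 1.} {\it Let $d\ge1$ and assume {\rm(A)}. If $(K_n)$ has a limiting shape which is not integrable, then
$$\limsup_{n\to\infty}E\|\tilde f_n-f\|_1=2$$
for all $f$ in a dense $G_\delta$ subset of the space of densities with the $L^1$ metric. For a fixed kernel $K$, the standard correction is universally consistent if and only if $K\in L^1$.}

\medskip
The value $2$ is the largest possible $L^1$ distance between two densities. The failure is caused by narrow peaks of $f$. A peak of small mass produces side lobes in $f_n$ with a large total area. The constant $\xi$ must be large to remove this area, and subtracting it erases the rest of the density.

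\subsection{Densities with Finite Entropy}

On the line, we work with the following additional condition.
\begin{enumerate}
\item[(B)] $d=1$, and the total variation of $G_n$ is at most a constant $V$ for every $n$.
\end{enumerate}
It holds with $V=2$ for any covariance functions $K_n$ whose spectral densities $G_n$ decrease in $|t|$ from $G_n(0)=1$, whatever their orders. It also covers the truncated sinc kernels of \citet{DDS}. The transform of their kernel of order $2q$ is an even trigonometric polynomial of degree $q$ on $[-1/2,1/2]$, and $1-G$ vanishes to order $2q$ at $0$. Hence
\begin{equation}\label{tsinc}
G(t)=\{1-c\sin^{2q}(\pi t)\}\,I_{[-1/2,1/2]}(t)
\end{equation}
for a constant $c$. This kernel is $(1-c)$ times the sinc kernel plus an integrable function. The value of $c$ which minimizes $\int G^2$ is $\int_0^1\sin^{2q}(\pi t)dt\big/\int_0^1\sin^{4q}(\pi t)dt>1$, so the minimum variance choice is not integrable.

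\medskip\noindent
{\bf Theorem 2.} {\it Assume {\rm(A)} and {\rm(B)}.
\begin{enumerate}[(a)]
\item If $\int f(\log f)_+<\infty$, then $\|\tilde f_n-f\|_1\to0$ almost surely.
\item Consider a fixed kernel $K(u)=\gamma\sin(\pi u)/(\pi u)+L(u)$, with $\gamma\ne0$ and $L\in L^1$. For $0<a<1$, let
$$f(x)=\frac{a}{2|x|\{\log(1/|x|)\}^{1+a}},\qquad 0<|x|<1/e.$$
Then, almost surely, $f_n\to f$ in Lebesgue measure while $\|\tilde f_n-f\|_1\to2$.
\end{enumerate}}

The density in (b) satisfies $\int f(\log f)_+^b<\infty$ for every $b<a$. Thus the power of the logarithm in (a) cannot be lowered. For this density, the uncorrected estimator converges in measure, and it is the correction that destroys the convergence. This happens for all bandwidths with $h_n\to0$ and $nh_n\to\infty$.

\section{Construction of a Universally Consistent Correction}\label{sec_new}

The excess area can also be removed by cutting the side lobes from above. In general, this increases the square error. However, replacing the negative lobes by zero reduces the square error by an amount that can be bounded below from the data, and this gain can pay for the cut. Define
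\begin{equation}\label{new}
\Delta=\frac12\int (f_n)_-^2,\qquad
u_t=\min\Bigl\{(f_n-t)_+,\ \frac1t+(f_n-\Delta)_+\Bigr\}\quad\mbox{for }t>0,
\end{equation}
and $u_0=(f_n)_+$. The proposed estimator is
$$\hat f_n=u_\tau,\qquad\mbox{where }\tau=\min\Bigl\{t\ge0:\int u_t\le1\Bigr\}.$$
As with \eqref{std}, it is computed from $f_n$ alone by solving one monotone equation.

\medskip\noindent
{\bf Theorem 3.} {\it
\begin{enumerate}[(a)]
\item Under {\rm(A)}, $\hat f_n$ is a correction of $f_n$. It coincides with $\tilde f_n$ whenever $\|f_n-f\|_2\le2$.
\item Under {\rm(A)} and {\rm(B)}, $\|\hat f_n-f\|_1\to0$ almost surely for every density $f$ on $\R$.
\item Let $d=1$ and let $G_n$ be chosen measurably from the data. Suppose that $G_n$ is real, even and continuous at $0$ with $G_n(0)=1$, has total variation at most $V$, and vanishes outside $[-T_n,T_n]$ for a non-random $T_n=o(n)$. If $G_n(t)\to1$ in probability for each $t$, then $\hat f_n$ is a universally consistent correction of $f_n$.
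\end{enumerate}}

By (a), every upper bound for the MISE of $f_n$ remains valid for $\hat f_n$. By (b), the sinc kernel and each kernel \eqref{tsinc} become universally consistent under the classical conditions $h_n\to0$ and $nh_n\to\infty$. Within its stated restrictions, part (c) allows both the order and the bandwidth to be selected from the data.

\section{Non-Existence of a Consistent Correction in Higher Dimensions}\label{sec_high}

Let $W\subset\R^d$ be a bounded open set with $C^1$ boundary such that $0\in W$ and $W=-W$. The {\it sinc kernel of $W$} is the function whose Fourier transform is $I_W$. When $W$ is a ball, we call it the spherical sinc kernel.

\medskip\noindent
{\bf Theorem 4.} {\it Let $d\ge2$ and assume {\rm(A)}. Suppose that the sinc kernel of $W$ is a limiting shape of $(K_n)$. Then there exist a density $f$ which belongs to $L^q$ for every $1\le q<2$, integers $n_k\to\infty$, and non-random densities $g_k\in L^2$ such that
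\begin{equation}\label{illusion}
E\|f_{n_k}-g_k\|_2^2\to0\qquad\mbox{and}\qquad \liminf_{k\to\infty}\|g_k-f\|_1\ge\frac2\pi .
\end{equation}
Further, let $\bar f_n$ be any estimator whose values are densities and which satisfies, for some constant $M$,
\begin{equation}\label{relaxed}
\|\bar f_n-g\|_2\le M\|f_n-g\|_2\quad\mbox{for every sample and every density }g\in L^2.
\end{equation}
Then $\limsup_nE\|\bar f_n-f\|_1\ge2/\pi$ at this $f$. In particular, no correction of $f_n$ is universally consistent.}

\medskip
The obstruction differs from the one in Theorem 1. By \eqref{illusion}, the estimate is already very close in $L^2$ to a genuine density, but that density is far from $f$. Any correction has to leave such an estimate almost unchanged. Since all corrections are consistent on $L^2$, the exponent $2$ is the exact boundary. Note that \eqref{relaxed} is required for every sample. The theorem makes no assertion about estimators which improve on $f_n$ only in expectation.

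The proof starts from the argument of \citet{Fefferman}, in which waves supported on a Besicovitch set are carried by the multiplier to a much larger set. For our purpose, the input must be non-negative, and the output must be non-negative up to a vanishing $L^2$ error. We obtain this by prescribing the profile of the outgoing waves, and by adding an envelope of small mass which the kernel reproduces.

\section{Kernels with Minimal Mean Integrated Square Error}\label{sec_eff}

We call $(K_n)$ {\it efficient} if, at the standard normal density on $\R^d$, the ratio of its MISE to the minimum of \eqref{mise} over all kernels tends to one.

\medskip\noindent
{\bf Theorem 5.} {\it Consider sequences of kernels which satisfy {\rm(A)}. There exists an efficient sequence with a universally consistent correction if and only if $d=1$. The standard correction of an efficient sequence is not universally consistent in any dimension.}

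\medskip
Repeated twicing of the Gaussian kernel behaves in the same way. After $k_n$ steps, the transform is $G_n(t)=1-(1-e^{-|t|^2})^m$ with $m=2^{k_n}$. As $m\to\infty$, the function $G_n(t\sqrt{\log m})$ tends almost everywhere to the indicator of the unit ball, and it is bounded by $\min(1,m^{1-|t|^2})$. Thus, if $k_n\to\infty$ and $k_n^{d/2}=o(n)$, then (A) holds and the spherical sinc kernel is a limiting shape. Table \ref{tab} summarizes the conclusions. A cube does not have a $C^1$ boundary, and we do not know whether the product sinc estimator has a universally consistent correction.

\begin{table}[ht]
\caption{Universal consistency after correction}\label{tab}
\begin{center}\small
\begin{tabular}{lccc}
\hline\hline
Kernels & Dimension & Standard correction & Some correction\\
\hline
Fixed and integrable & $d\ge1$ & yes & yes\\
Sinc, and \eqref{tsinc} with $c\ne1$ & $d=1$ & no & yes\\
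MISE optimal at the normal, twiced Gaussian & $d=1$ & no & yes\\
Spherical sinc, efficient, twiced Gaussian & $d\ge2$ & no & no\\
Product sinc & $d\ge2$ & no & open\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Appendix}

We begin with four elementary facts. First, for densities $u,v,f$ we have $\|u-f\|_1=2\int(f-u)_+$, and hence
\begin{equation}\label{scheffe}
\bigl|\,\|u-f\|_1-\|v-f\|_1\bigr|\le2\int\min(f,|u-v|).
\end{equation}
For fixed $f$, the right hand side tends to zero when $u-v\to0$ in measure. The case $v=f$ is Scheff\'e's lemma. Second, for every density $f$,
\begin{equation}\label{noise}
E\|f_n-K_n*f\|_2^2\le\|K_n\|_2^2/n\to0.
\end{equation}
Third, let $w_\delta(x)=\exp(-\pi\delta^2|x|^2)$. Its Fourier transform is a density which concentrates at $0$ as $\delta\to0$. For any probability measure $P$, Parseval's identity gives $\int(K_n*P)w_\delta\to G_n(0)=1$. Hence $\int(K_n*P)_+\ge1$.

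Fourth, for $g\in L^2$ with $\int g_+\ge1$, let $\Pi g=(g-\xi)_+$ be the density defined as in \eqref{std}. We have $g-\Pi g\le\xi$, with equality where $\Pi g>0$. Thus $\int(g-\Pi g)(v-\Pi g)\le0$ for every density $v\in L^2$. So $\Pi g$ is the projection of $g$ on a convex set, and $\|\Pi g-\Pi g'\|_2\le\|g-g'\|_2$.

\bigskip\noindent
{\bf Proof of Theorem 1.} Let $K$ be the limiting shape. Its transform $G$ is bounded by (A), and
$$\int K_-w_\delta=\int K_+w_\delta-\int Kw_\delta\le\int K_++\|G\|_\infty.$$
Since $K\notin L^1$, letting $\delta\to0$ shows that $\int K_+=\infty$. Thus $\Pi(\varepsilon K)$ is a well defined density for every $\varepsilon>0$.

Let $O_N$ be the set of densities $f$ such that $\|\Pi(K_n*f)-f\|_1>2-1/N$ for some $n\ge N$. The map $f\mapsto K_n*f$ is continuous from $L^1$ to $L^2$. By the continuity of $\Pi$ and Scheff\'e's lemma, $O_N$ is open.

To see that it is dense, take a bounded density $f_0$ and $0<\varepsilon<1/(2N)$. Let $\nu_n$ be a density so concentrated around $0$ that $\|K_n*\nu_n-K_n\|_2\le1$, and put $f^{(n)}=(1-\varepsilon)f_0+\varepsilon\nu_n$. Then $K_n*f^{(n)}-\varepsilon K_n$ is bounded in $L^2$. The dilation $D_ng=h_n^dg(h_n\,\cdot)$ commutes with $\Pi$ and multiplies $L^2$ norms by $h_n^{d/2}$. Therefore $D_n(K_n*f^{(n)})\to\varepsilon K$ in $L^2$, and
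$$D_n\Pi(K_n*f^{(n)})\to\Pi(\varepsilon K)$$
in $L^2$, hence also in $L^1$. So the mass of $\Pi(K_n*f^{(n)})$ in the ball $\{|x|\le\sqrt{h_n}\}$ tends to one, while that of $f^{(n)}$ is at most $\varepsilon+o(1)$. It follows that $f^{(n)}\in O_N$ for large $n$. As $\|f^{(n)}-f_0\|_1\le2\varepsilon$, the set $O_N$ is dense.

By Baire's theorem, $\bigcap_NO_N$ is a dense $G_\delta$ set. For $f$ in this set, $\limsup_n\|\Pi(K_n*f)-f\|_1=2$. Moreover, $\|\tilde f_n-\Pi(K_n*f)\|_2\to0$ in probability by \eqref{noise}. The first assertion now follows from \eqref{scheffe}.

It remains to consider a fixed kernel $K\in L^1$. \citet{Dev83} proved that $E\|f_n-f\|_1\to0$ for all $f$ when the kernel is a density, $h_n\to0$ and $nh_n^d\to\infty$. Applying this to the normalized positive and negative parts of $K$ gives the same conclusion for $K$. Since $\tilde f_n\le(f_n)_+$, we have $\|\tilde f_n-f\|_1=2\int(\tilde f_n-f)_+\le2\|f_n-f\|_1$. \hfill$\Box$

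\bigskip
For Theorems 2 and 3, we use the Hilbert transform $H\nu(x)={\rm p.v.}\int\nu(y)\{\pi(x-y)\}^{-1}dy$. It has the multiplier $-i\,{\rm sign}(t)$, is an isometry of $L^2$, and satisfies Kolmogorov's inequality $|\{|H\nu|>\lambda\}|\le C\|\nu\|_1/\lambda$. Put $e_s(x)=e^{2\pi isx}$ and $H_s\nu=e_sH(e_{-s}\nu)$.

Suppose that $K\in L^2(\R)$ has a transform $G$ of total variation at most $V$. Then $G(t)=\frac12\int{\rm sign}(t-s)\,dG(s)$ almost everywhere. For $\nu\in L^1\cap L^2$ and $\lambda>0$, this gives
\begin{equation}\label{rep}
K*\nu=\frac i2\int H_s\nu\,dG(s),\qquad
(|K*\nu|-\lambda)_+\le\int\Bigl(|H_s\nu|-\frac\lambda V\Bigr)_+|dG|(s).
\end{equation}
Integration by parts also gives $|K(x)|\le V/(2\pi|x|)$ almost everywhere.

The next lemma uses the decomposition of \citet{CZ}. We need an exceptional set which does not depend on the frequency $s$, and a bound for the signed integral over that set.

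\medskip\noindent
{\bf Lemma 1.} {\it Let $K$ be as above, let $\nu\ge0$ with $\int\nu=\varepsilon<\infty$, and let $\lambda>0$. There is a set $\Omega$ with $|\Omega|\le3\varepsilon/\lambda$ such that
$$\int_{\Omega^c}(|K*\nu|-\lambda)_+\le C_V\varepsilon\qquad\mbox{and}\qquad\Bigl|\int_\Omega K*\nu\Bigr|\le C_V\varepsilon,$$
where $C_V=V(9+V)$.}

\medskip\noindent
{\bf Proof.} Let $J_1,J_2,\ldots$ be the maximal dyadic intervals on which the average of $\nu$ exceeds $\lambda$. These averages are at most $2\lambda$, the total length of the intervals is at most $\varepsilon/\lambda$, and $\nu\le\lambda$ almost everywhere outside them. Let $3J_j$ be the concentric interval of triple length, and put $\Omega=\bigcup_j3J_j$.

Keeping these intervals, replace $\nu$ by $\min(\nu,m)$ and set it to zero on the $J_j$ with $j>m$. As $m\to\infty$, the convolutions of these functions with $K$ converge to $K*\nu$ in $L^2$. So we may assume that $\nu$ is bounded, has integral at most $\varepsilon$, and vanishes on all but finitely many $J_j$.

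Fix $s$. Let $v=\nu$ outside $\bigcup_jJ_j$, and $v=e_s|J_j|^{-1}\int_{J_j}e_{-s}\nu$ on $J_j$. Put $b_j=(\nu-v)I_{J_j}$. Then
$$\|v\|_2^2\le2\lambda\varepsilon,\qquad\sum_j\|b_j\|_1\le2\varepsilon,\qquad\int e_{-s}b_j=0.$$
If $y_j$ is the centre of $J_j$ and $y\in J_j$, then $\int_{(3J_j)^c}|(x-y)^{-1}-(x-y_j)^{-1}|\,dx\le1$. Hence
\begin{equation}\label{far}
\int_{(3J_j)^c}|H_sb_j|\le\|b_j\|_1.
\end{equation}
The distances from $y\in J_j$ to the two ends of $3J_j$ lie between $|J_j|$ and $2|J_j|$. Therefore
$$\Bigl|{\rm p.v.}\int_{3J_j}\frac{e_s(x-y)}{\pi(x-y)}\,dx\Bigr|\le\frac2\pi\int_0^\pi\frac{\sin u}{u}\,du+\frac{\log2}\pi<2,$$
and by duality $|\int_{3J_j}H_sb_j|\le2\|b_j\|_1$. Together with \eqref{far}, this gives $|\int_\Omega H_sb_j|\le3\|b_j\|_1$. Thus
$$\Bigl|\int_\Omega H_s\nu\Bigr|\le|\Omega|^{1/2}\|v\|_2+6\varepsilon\le9\varepsilon.$$
By \eqref{far} and the inequality $(y-c)_+\le y^2/(4c)$, we also have
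$$\int_{\Omega^c}\Bigl(|H_s\nu|-\frac\lambda V\Bigr)_+\le2\varepsilon+\frac{V\|v\|_2^2}{4\lambda}\le\Bigl(2+\frac V2\Bigr)\varepsilon.$$
The lemma follows from \eqref{rep}. \hfill$\Box$

\medskip
Define the norm $\|r\|_*=\sup_{|A|\le1}\int_A|r|$. It is at most $\min(\|r\|_1,\|r\|_2)$. If $\|r\|_*<\eta$, then the set $\{|r|>\eta\}$ has measure less than one, so that
\begin{equation}\label{star}
|\{|r|>\eta\}|\le\|r\|_*/\eta\qquad\mbox{and}\qquad\int(|r|-\eta)_+\le\|r\|_*.
\end{equation}

\noindent
{\bf Lemma 2.} {\it Assume {\rm(A)} and {\rm(B)}, and let $f$ be any density. Almost surely, $\|f_n-K_n*f\|_*\to0$. Whenever this convergence holds, $f_n\to f$ in measure and
\begin{equation}\label{dec}
f_n=f+r_n+K_n*\nu_n,
\end{equation}
where $\|r_n\|_*\to0$ and $\nu_n=fI_{\{f>A_n\}}$ for some $A_n\to\infty$.}

\medskip\noindent
{\bf Proof.} Splitting the line at $|x|=1/n$ and $|x|=1$, we get
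$$\|K_n\|_*\le(2/n)^{1/2}\|K_n\|_2+V(1+\log n)=O(\log n).$$
Changing one observation changes $\|f_n-K_n*f\|_*$ by at most $2\|K_n\|_*/n$. By the bounded differences inequality \citep{McD}, this variable exceeds its mean by $\eta$ with probability at most $\exp\{-\eta^2n/(2\|K_n\|_*^2)\}$, which is summable. The mean tends to zero by \eqref{noise}. This proves the first assertion.

By (A), $K_n*g\to g$ in $L^2$ for each $g=fI_{\{f\le A\}}$. So $K_n*(f-\nu_n)-(f-\nu_n)\to0$ in $L^2$ if $A_n\to\infty$ slowly enough. Since $\|\nu_n\|_1\to0$, we obtain \eqref{dec}. Finally, Lemma 1 gives $|\{|K_n*\nu_n|>2\lambda\}|\le(3+C_V)\|\nu_n\|_1/\lambda$. This and \eqref{star} show that $f_n\to f$ in measure. \hfill$\Box$

\bigskip\noindent
{\bf Proof of Theorem 2.} We work on the event of probability one given by Lemma 2.

(a) For a non-negative $\nu\in L^1\cap L^2$, split $\nu$ at the level $\lambda$. Kolmogorov's inequality and the $L^2$ isometry give
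$$|\{|H_s\nu|>\lambda\}|\le\frac C\lambda\int_{\{\nu>\lambda\}}\nu+\frac C{\lambda^2}\int_{\{\nu\le\lambda\}}\nu^2.$$
Integrating over $\lambda>\eta/V$ and using \eqref{rep}, we obtain Zygmund's bound
\begin{equation}\label{zyg}
\int(|K_n*\nu|-\eta)_+\le CV\int\nu\,\{1+(\log(V\nu/\eta))_+\}.
\end{equation}
It extends to all non-negative $\nu\in L^1$ by truncation and Fatou's lemma. For $t>0$, \eqref{dec} gives
\begin{equation}\label{three}
(f_n-t)_+\le(f-t/3)_++(|r_n|-t/3)_++(|K_n*\nu_n|-t/3)_+.
\end{equation}
The integrals of the last two terms tend to zero, by \eqref{star}, \eqref{zyg} and the entropy condition. Since $\int(f-t/3)_+<1$, we have $\xi\le t$ for large $n$. Thus $\xi\to0$ and $\tilde f_n\to f$ in measure. Scheff\'e's lemma gives the result.

(b) Write $h=h_n$, $\ell=\log(1/h)$, $\delta=h^{1/3}$ and $s_h(x)=\sin(\pi x/h)/(\pi x)$. Let $f'=fI_{[-\delta,\delta]}$ and $f''=f-f'$, where the primes are only labels. The total variation of $f''$ is $O(1/\delta)$, so its transform is $O(1/(\delta|t|))$. Hence $\|s_h*f''-f''\|_2^2=O(h/\delta^2)\to0$. Also, $h^{-1}L(\cdot/h)*f\to(1-\gamma)f$ in $L^1$. On $J=[h^{1/4},h^{1/8}]$, we therefore have
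$$f_n=f+\gamma\,s_h*f'+r,\qquad\mbox{where }\int_J|r|\to0.$$
Since $f'$ is even, for $x\in J$,
$$s_h*f'(x)=c_h\frac{\sin(\pi x/h)}{\pi x}+O\Bigl(\frac\delta{x^2}\Bigr),\qquad c_h=\int\cos(\pi y/h)f'(y)\,dy.$$
The error term has integral $O(h^{1/12})$ over $J$. The range $|y|\le h/3$ contributes at least $\frac12\{\log(3/h)\}^{-a}$ to $c_h$. As $f$ decreases on $(0,\delta]$, the second mean value theorem shows that the remaining range contributes $O(hf(h/3))=O(\ell^{-1-a})$. Thus $c_h\ge\ell^{-a}/3$ for small $h$. Further,
$$\int_J\frac{\{\gamma\sin(\pi x/h)\}_+}{\pi x}\,dx\sim\frac{|\gamma|\,\ell}{8\pi^2}.$$
Since $a<1$, it follows that $\int_J(f_n)_+\to\infty$. As $|J|\le1$, we get $\int(f_n-t)_+\to\infty$ for every fixed $t$, and so $\xi\to\infty$. But $f_n\to f$ in measure, so the set $\{\tilde f_n>0\}=\{f_n>\xi\}$ has measure tending to zero. Hence $\|\tilde f_n-f\|_1\to2$. \hfill$\Box$

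\bigskip\noindent
{\bf Proof of Theorem 3.} (a) On $(0,\infty)$, the function $t\mapsto\int u_t$ is continuous, non-increasing and at most $\|f_n\|_2^2/(4t)$. It increases to $\int(f_n)_+\ge1$ as $t\downarrow0$. Hence $\tau$ exists and $\hat f_n$ is a density. By \eqref{new}, the difference $v=f_n-\hat f_n$ satisfies
$$v\le\max(\tau,\Delta)\mbox{ everywhere},\qquad v\ge\tau\mbox{ on }\{\hat f_n>0\},\qquad v=f_n\mbox{ on }\{f_n\le0\}.$$
For any density $g\in L^2$, we thus have
$$\|f_n-g\|_2^2-\|\hat f_n-g\|_2^2=\|v\|_2^2+2\int v\hat f_n-2\int vg\ge2\Delta+2\tau-2\max(\tau,\Delta)\ge0.$$
If $\|f_n-f\|_2\le2$, then $\Delta\le2\le t+1/t$ for all $t>0$. In this case, $u_t=(f_n-t)_+$ and $\hat f_n=\tilde f_n$.

(b) We work on the event of Lemma 2, and put $\varepsilon_n=\|\nu_n\|_1$. Fix $t>0$. Apply Lemma 1 to $K_n$ and $\nu_n$ twice, at the levels $t/3$ and $\lambda_n=\Delta+1$. Call the resulting sets $\Omega_n$ and $\Omega_n'$. Their measures tend to zero, so the integral of $f+|r_n|$ over either set tends to zero.

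Outside $\Omega_n$, we use $u_t\le(f_n-t)_+$. By \eqref{three}, \eqref{star} and Lemma 1,
$$\int_{\Omega_n^c}u_t\le\int(f-t/3)_++o(1).$$
On $\Omega_n$, we use $u_t\le t^{-1}+1+(f_n-\lambda_n)_+$. The constant $t^{-1}+1$ contributes $o(1)$. By \eqref{dec} and the first bound of Lemma 1,
$$\int_{\Omega_n\setminus\Omega_n'}(f_n-\lambda_n)_+\le\int_{\Omega_n}(f+|r_n|)+C_V\varepsilon_n=o(1).$$
On $\Omega_n'$, we have $(f_n-\lambda_n)_+\le f_n+(f_n)_-$. By the second bound of Lemma 1 and the Cauchy--Schwarz inequality,
$$\int_{\Omega_n'}(f_n-\lambda_n)_+\le\int_{\Omega_n'}(f+|r_n|)+C_V\varepsilon_n+\Bigl(\frac{3\varepsilon_n}{\Delta+1}\Bigr)^{1/2}(2\Delta)^{1/2}=o(1),$$
however large $\Delta$ may be. Adding these bounds, we get
$$\limsup_n\int u_t\le\int(f-t/3)_+<1.$$
Thus $\tau\le t$ for large $n$, and so $\tau\to0$. Now $\hat f_n$ lies between $\min\{(f_n-\tau)_+,1/\tau\}$ and $(f_n)_+$, and both converge to $f$ in measure. Scheff\'e's lemma gives the result.

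(c) The proof of (a) applies to each sample. Let $\phi_n$ be the Fourier transform of the empirical measure. Since $|G_n|\le V$,
$$E\|f_n-K_n*f\|_2^2\le V^2\int_{-T_n}^{T_n}E|\phi_n-\phi|^2\le2V^2T_n/n\to0.$$
Also, $E\int|G_n(t)-1|e^{-|t|}dt\to0$. Every subsequence thus has a further subsequence along which, almost surely, $\|f_n-K_n*f\|_*\to0$ and $G_n\to1$ almost everywhere. Apart from (B), these two facts are all that was used to derive \eqref{dec} and (b). Hence $\|\hat f_n-f\|_1\to0$ in probability, and also in mean since it is bounded by $2$. \hfill$\Box$

\bigskip
For Theorem 4, we use the following form of Besicovitch's construction \citep[Chapter X, Section 1]{Stein}. For every $\varepsilon>0$, there are finitely many congruent rectangles in the plane, with long side $1$ and total area $1$, whose union has area less than $\varepsilon$, and which become disjoint when each is translated by two units in a direction parallel to its long side.

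Let $S_R$ denote the operator with Fourier multiplier $I_W(t/R)$.

\medskip\noindent
{\bf Lemma 3.} {\it Let $d\ge2$ and let $C$ be an open cube. There are numbers $R_k>0$ and functions $\nu_k,p_k,Z_k\in L^2$, which vanish outside $C$ and satisfy $\nu_k\ge0$, $p_k\ge0$ and $-1\le Z_k\le1$, such that
\begin{enumerate}[(i)]
\item $\nu_k\to0$ and $p_k\to0$ in $L^q$ for every $1\le q<2$;
\item $Z_k\to0$ weakly in $L^2$, and $\|Z_k\|_1\to2|C|/\pi$;
\item $\|S_{R_k}\nu_k-p_k-Z_k\|_2\to0$.
\end{enumerate}}

\noindent
{\bf Proof.} Fix $k$. We choose, in this order, a profile $a$, a number $\varepsilon$ with a family of boxes, and a frequency $R$.

{\it Step 1: the profile.} There is a real $a\in C_c^\infty(0,1)$ such that
\begin{equation}\label{runge}
\int_{\R\setminus[0,1]}(Ha-I_{[2,3]})^2\le1/k.
\end{equation}
This type of approximation is known (see, e.g., \citet{Ruland}), and the proof is short. Suppose that a real $w\in L^2$ vanishes on $[0,1]$ and is orthogonal to every such $Ha$. Then $Hw=0$ on $[0,1]$. The function $w+iHw$ belongs to the Hardy space $H^2$ and vanishes on an interval, so $w=0$. Hence the functions $Ha$ are dense in $L^2(\R\setminus[0,1])$.

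{\it Step 2: the boxes.} Let $0<\varepsilon<1/k$. We claim that there are finitely many boxes $Q_j\subset C$, where $Q_j$ has an edge of length $l_j$ parallel to a unit vector $v_j$, with the following properties.
\begin{itemize}
\item The union $U=\bigcup_jQ_j$ has measure at most $\varepsilon$.
\item The boxes $Q_j'=Q_j+2l_jv_j$ lie in $C$, have disjoint interiors, and cover all but measure $\varepsilon$ of $C$.
\item There are points $t_j\in\partial W$ with outer normal $v_j$ such that $t_i-t_j\in W$ for all $i,j$.
\end{itemize}
Start with the products of Besicovitch's rectangles with $[0,1]^{d-2}$, and let $t_j$ maximize $t\cdot v_j$ over the closure of $W$. Cover $\partial W$ by $m_0$ sets so small that the difference of any two points of the same set lies in $W$. The number $m_0$ depends only on $W$. Keep only the boxes whose $t_j$ lie in one of these sets, chosen so that their total volume is at least $1/m_0$. The ratio $|\bigcup Q_j|/|\bigcup Q_j'|$ can still be made arbitrarily small. By Vitali's covering theorem, finitely many disjoint, translated and dilated copies of $\bigcup Q_j'$ cover all but measure $\varepsilon$ of $C$. They can be taken so small that the corresponding copies of $\bigcup Q_j$ also lie in $C$. The boxes of all these copies have the stated properties.

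{\it Step 3: the functions.} On the infinite cylinder $Q_j+\R v_j$, let $y_j$ be the affine coordinate along $v_j$ for which $Q_j$ corresponds to $[0,1]$ and $Q_j'$ to $[2,3]$. Put $a_j=a(y_j)$ and $a_j^*=(Ha)(y_j)$ on this cylinder, and let both vanish elsewhere. Thus $a_j^*$ is the Hilbert transform of $a_j$ in the direction $v_j$. Let $b_j=a_j-ia_j^*$, which is bounded and satisfies $\|b_j\|_2^2=2\|a\|_2^2|Q_j|$. For signs $\sigma_j=\pm1$ and $\theta_j(x)=2\pi R\,t_j\cdot x$, define
$$\psi=\sum_j\sigma_je^{i\theta_j}a_j,\qquad\Psi=\sum_j\sigma_je^{i\theta_j}b_j,\qquad B=\Bigl(1+\sum_j|b_j|^2\Bigr)^{1/2},$$
and the envelope
$$F=I_U\Bigl(B+\frac{|\psi|^2+|\Psi|^2}{B}\Bigr).$$
Finally, put
$$\nu=F+2\,{\rm Re}\,\psi,\qquad p=F+I_U\,{\rm Re}\,\Psi,\qquad Z=I_{U^c}\sum_j\sigma_j\sin(\theta_j)\,I_{Q_j'}.$$
The function $\psi$ vanishes outside $U$, and $F\ge2\max(|\psi|,|\Psi|)$ on $U$. Hence $0\le\nu\le2F$ and $0\le p\le2F$. Also, $|Z|\le1$ almost everywhere.

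{\it Step 4: the action of $S_R$.} For a fixed $g\in L^2$ and $z\in\R^d$, the function $e^{-2\pi iRz\cdot x}S_R(e^{2\pi iRz\cdot x}g)$ is obtained from $g$ by the multiplier $I_W(z+t/R)$. As $R\to\infty$, this multiplier tends to $1$ if $z\in W$, and almost everywhere to $I_{\{t\cdot v_j<0\}}$ if $z=t_j$. The latter multiplier maps $a_j$ to $b_j/2$.

The envelope $F$ is a finite sum of fixed $L^2$ functions, modulated with $z=0$ or $z=t_i-t_j\in W$. Further, $S_R$ commutes with complex conjugation because $W=-W$. Consequently, $S_R\nu=F+{\rm Re}\,\Psi+o(1)$ in $L^2$, uniformly over the finitely many choices of signs. Outside $U$, we have ${\rm Re}\,\Psi=\sum_j\sigma_j\sin(\theta_j)a_j^*$. Therefore
\begin{equation}\label{action}
S_R\nu-p-Z=Y+o(1),\qquad\mbox{where }Y=I_{U^c}\sum_j\sigma_j\sin(\theta_j)\,(a_j^*-I_{Q_j'}).
\end{equation}

{\it Step 5: choice of the parameters.} Let the signs be independent and uniform. Since $\sum_j|Q_j|\le|C|$, \eqref{runge} gives $E\|Y\|_2^2\le|C|/k$. Pointwise, $E|\psi|^4\le3B^4$ and $E|\Psi|^4\le3B^4$, so that
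$$E\|F\|_2^2\le21\int_UB^2\le21|C|(1+2\|a\|_2^2)=:A.$$
By Markov's inequality, for each $R$ there are signs with $\|Y\|_2^2\le3|C|/k$ and $\|F\|_2^2\le3A$. For these signs, H\"older's inequality gives $\|F\|_q\le\varepsilon^{1/q-1/2}(3A)^{1/2}$. The number $A$ does not depend on $\varepsilon$ or $R$. Taking $\varepsilon$ so small that $\varepsilon^{1/k}(3A)^{1/2}\le1/k$ yields (i).

Since $t_j\ne0$, for every choice of signs we have $Z\to0$ weakly and $\|Z\|_1\to(2/\pi)|\bigcup Q_j'\setminus U|$ as $R\to\infty$. Choose $R=R_k$ so large that, for all signs, the following quantities are at most $1/k$: the error in this last limit, the norm of the $o(1)$ term in \eqref{action}, and the absolute inner products of $Z$ with the first $k$ members of a fixed dense sequence in $L^2$. This yields (ii) and (iii). \hfill$\Box$

\bigskip\noindent
{\bf Proof of Theorem 4.} Let $\mathcal D$ be the set of densities which belong to $L^q$ for all $1\le q<2$, with the topology of convergence in each of these spaces. It is completely metrizable, and the continuous densities with compact support are dense in it. Let $O_N$ be the set of $f\in\mathcal D$ for which there are $n\ge N$ and a density $g\in L^2$ with
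$$\|K_n*f-g\|_2<1/N\qquad\mbox{and}\qquad\|g-f\|_1>2/\pi-1/N.$$
This set is open. We show that its closure contains every continuous density $f_0$ with compact support.

Choose $\delta\in(0,1)$ with $(2/\pi)(1-\delta)^d>2/\pi-1/N$, and apply Lemma 3 to $C=(0,1-\delta)^d$. Let $h_n$ be the scales in the definition of the limiting shape. For given $k$ and $n$, put $\rho=R_kh_n$, and let $S$ be the operator with multiplier $G_n(t/\rho)$. For fixed $k$, this multiplier converges to $I_W(t/R_k)$ in $L^2$ as $n\to\infty$, and $\nu_k$ has a bounded Fourier transform. So we can take $n=n(k)\to\infty$ such that $\rho\to0$ and
$$w_k:=S\nu_k-p_k-Z_k\to0\quad\mbox{in }L^2.$$

We now place a small copy of the construction in each cell of a grid. For $m\in\mathbb Z^d$, let $c_m$ be the minimum of $f_0$ on the cell $\rho(m+[0,1]^d)$. For shifts $y_m\in[0,\delta]^d$, define the finite sum
$$Tw(x)=\sum_mc_m\,w(x/\rho-m-y_m),$$
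and write $T_0$ for $T$ when all $y_m=0$. Then $K_n*Tw=T(Sw)$. If $w$ vanishes outside $C$, the terms of $Tw$ are supported in different cells, and
\begin{equation}\label{tile}
\|Tw\|_q=\Bigl(\sum_mc_m^q\rho^d\Bigr)^{1/q}\|w\|_q\le\|f_0\|_q\|w\|_q.
\end{equation}
The same holds for $T_0w$ if $w$ vanishes outside $[0,1]^d$. Note also that $\sum_mc_m\rho^d\to1$.

The function $w_k$ need not vanish outside $C$, and we control $Tw_k$ by choosing the shifts at random. Let them be independent with the uniform density $\kappa$ on $[0,\delta]^d$. By independence,
$$E\|Tw_k\|_2^2\le\|f_0\|_2^2\|w_k\|_2^2+\|E\,Tw_k\|_2^2.$$
Moreover, $E\,Tw_k=K_n*T_0(\nu_k*\kappa)-T_0(p_k*\kappa)-T_0(Z_k*\kappa)$. By \eqref{tile},
$$\|E\,Tw_k\|_2\le\|f_0\|_2\bigl\{(\|G_n\|_\infty\|\nu_k\|_1+\|p_k\|_1)\|\kappa\|_2+\|Z_k*\kappa\|_2\bigr\}.$$
The function $Z_k*\kappa$ is bounded by $I_{[0,1]^d}$ in absolute value, and tends to zero pointwise by Lemma 3(ii). So the right hand side tends to zero. We may therefore fix the shifts, for each $k$, in such a way that
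\begin{equation}\label{tiled}
K_n*T\nu_k-Tp_k-TZ_k=Tw_k\to0\quad\mbox{in }L^2.
\end{equation}

By Lemma 3 and \eqref{tile}, the non-negative functions $T\nu_k$ and $Tp_k$ tend to zero in $L^q$ for all $1\le q<2$. Further,
$$|TZ_k|\le f_0,\qquad\int TZ_k\to0,\qquad\|TZ_k\|_1\to(2/\pi)(1-\delta)^d.$$
Define
$$f^{(k)}=\Bigl(1-\int T\nu_k\Bigr)f_0+T\nu_k,\qquad g^{(k)}=\beta_k(f_0+TZ_k)+Tp_k,$$
where $\beta_k\to1$ is chosen so that $\int g^{(k)}=1$. For large $k$, both are square integrable densities, and $f^{(k)}\to f_0$ in $\mathcal D$. Since $K_n*f_0\to f_0$ in $L^2$ and $f_0+TZ_k$ is bounded in $L^2$, \eqref{tiled} gives $\|K_n*f^{(k)}-g^{(k)}\|_2\to0$. On the other hand, $\|g^{(k)}-f^{(k)}\|_1\to(2/\pi)(1-\delta)^d$. Thus $f^{(k)}\in O_N$ for large $k$, and $O_N$ is dense.

By Baire's theorem, there is an $f\in\bigcap_NO_N$. In view of \eqref{noise}, it satisfies \eqref{illusion}. If $\bar f_n$ satisfies \eqref{relaxed}, then taking $g=g_k$ shows that $\|\bar f_{n_k}-g_k\|_2\to0$ in probability. By \eqref{scheffe}, $E\|\bar f_{n_k}-f\|_1-\|g_k-f\|_1\to0$, which gives the last assertion. \hfill$\Box$

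\bigskip\noindent
{\bf Proof of Theorem 5.} For the standard normal density, $|\phi(t)|^2=\exp(-4\pi^2|t|^2)$. The minimizer of \eqref{mise} found by \citet{WL} is $G_n^*=|\phi|^2/w$, where $w=|\phi|^2+(1-|\phi|^2)/n\ge1/n$. Let $M_n^*$ be the minimum. Completing the square gives
$$E\|f_n-f\|_2^2=M_n^*+\int w\,(G_n-G_n^*)^2,\qquad M_n^*=\frac1n\int G_n^*\,(1-|\phi|^2).$$
Put $h_n=2\pi(\log n)^{-1/2}$. Then
$$G_n^*(t/h_n)=\frac{n^{1-|t|^2}}{1+(n-1)n^{-|t|^2}}\le\min(1,n^{1-|t|^2}).$$
By dominated convergence, this function tends to the indicator of the unit ball in $L^1$ and in $L^2$. In particular, $nM_n^*=O(h_n^{-d})$. If $(K_n)$ is efficient, then $\int(G_n-G_n^*)^2=o(nM_n^*)=o(h_n^{-d})$. So the spherical sinc kernel is a limiting shape of $(K_n)$. It is not integrable, because its transform has a jump.

By Theorem 1, the standard correction of an efficient sequence is not universally consistent. If $d\ge2$, then by Theorem 4 no correction is. If $d=1$, then the efficient sequence $G_n^*$ satisfies (A), and satisfies (B) because $G_n^*$ decreases in $|t|$. Theorem 3 provides a universally consistent correction. \hfill$\Box$

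\end{document}
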